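\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Lscr}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal pivots for directions of negative curvature\\
in regularized SQP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
This note determines how much negative curvature can be read from a partial
factorization of a regularized KKT matrix when the pivots are chosen as well
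as possible. Gill, Kungurtsev and Robinson \cite{GKR12} form a direction from
the largest element of the Schur complement left by an inertia-controlling
factorization. Their second-order test requires its Rayleigh quotient to be
at least a fraction $\gamma$ of the least eigenvalue of
$H+\frac1\mu J^TJ$. The classical guarantee for $\gamma$ is exponentially
small in the number $n$ of free variables. The question considered here is
the best $\gamma$ that any choice of pivots can guarantee.

The answer involves an effective dimension $d\le n$, which is at most
$n-\rank J+1$ for small $\mu$. For the largest-element direction, the best
guarantee has order $1/(nd)$. For a direction formed from two freely chosen
columns of the Schur complement it has order $1/d$, and for $t\ge2$ columns
it has order $\min\{1,t/d\}$. One column guarantees nothing. In terms of $n$
alone, the first two orders are $1/n^2$ and $1/n$.

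Section \ref{s:dir} defines the directions and proves the upper bounds.
Section \ref{s:exchange} gives a pivoting procedure that attains the order
$1/(nd)$ with $O(n\log n)$ exchanges, whatever the value of $\mu$. Section
\ref{s:sub} proves a result of independent interest: every symmetric matrix
with least eigenvalue $-\theta<0$ has a principal submatrix that is not
positive definite, but has all eigenvalues at least $\theta/(4n)$ once at
most two rows and columns are deleted. Section \ref{s:opt} derives the
optimal bound for two or more columns. All computations are in exact
arithmetic.

\section{Directions from a partial factorization}\label{s:dir}
\subsection{The pivot set}
Let $H$ be symmetric of order $n$, let $J$ be $m\times n$ of any rank, and
let $\mu>0$. Define
$$
K=\pmat{H & J^T\\ J & -\mu I},\qquad A=H+\frac1\mu J^TJ,\qquad
\lambda=\lmin(A).
$$
It is assumed throughout that $\lambda<0$. The principal submatrix of $A$
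with index set $P$ is written $A_P$, norms are Euclidean, and $e$ is a vector
of ones. Any lower bound on the eigenvalues is regarded as true for an empty
matrix.

A set $P$ is \emph{admissible} if $A_P\succ0$. Its complement $N$ is then
nonempty. With the indices of $P$ ordered first, let
\begin{equation}\label{eq:schur}
W=A_P^{-1}A_{PN},\qquad Z=\pmat{-W\\ I},\qquad
S=Z^TAZ=A_N-A_{NP}W,
\end{equation}
and let $\rho=\max_{i,j}|S_{ij}|$. The rows of $AZ$ in $P$ vanish. Hence any
vector $y$ can be written as $y=Zy_N+p$, with $p$ supported on $P$, and
\begin{equation}\label{eq:split}
y^TAy=y_N^TSy_N+p^TAp .
\end{equation}

These quantities describe the first stage of the inertia-controlling
$LBL^T$ factorization of Forsgren \cite{For02}. Suppose that all the dual
rows of $K$ and the primal rows in $P$ have been eliminated. The eliminated
block has the required inertia $(|P|,m,0)$ exactly when $P$ is admissible,
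and the matrix remaining is $S$. Every admissible set is obtained by taking
the dual pivots first and then the positive pivots in $P$. A
back-substitution with $L^T$ and right-hand side $(0,h)$ gives a vector with
primal part $Zh$.

\begin{definition}
Let $P$ be admissible. A \emph{$t$-column direction} is a nonzero vector
$u=Zh$ in which $h$ has at most $t$ nonzero components. A
\emph{largest-element direction} is a vector $u=Zh$ in which
$|S_{qr}|=\rho$ and
$$
h=e_q\ \text{ if } q=r,\qquad
h=\tfrac1{\sqrt2}\big(e_q-\sgn(S_{qr})e_r\big)\ \text{ if } q\ne r.
$$
\end{definition}

Up to scaling, the largest-element direction is the one introduced by
Forsgren, Gill and Murray \cite{FGM95} and used in \cite{GKR12}.

\subsection{Measuring the direction}
The fraction of the available curvature attained by $u\neq0$ is
$$
\gamma(u)=\frac{u^TAu}{\lambda\norm{u}^2}\le1 .
$$
The lower bound on this ratio in \cite{FGM95} rests on a bound for the
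inverse of a triangular factor, and decreases exponentially with the number
of pivots. The bound of Mor\'e and Sorensen \cite{MS79} for a complete
factorization involves the condition number of $L$, which may also be
exponentially large. An eigensolver gives $\gamma(u)=1$, but the concern
here is with what the pivots alone can provide.

As in \cite{FGM95}, the factorization must be allowed to stop while positive
pivots remain. Consider
\begin{equation}\label{eq:two}
A=\pmat{\epsilon&1\\1&\epsilon},\qquad 0\le\epsilon<1 .
\end{equation}
If $\epsilon>0$ and a pivot is taken, every direction has
$\gamma(u)=\epsilon(1+\epsilon)/(1+\epsilon^2)$, which tends to zero with
$\epsilon$. If $\epsilon=0$, only the empty set is admissible, and every
one-column direction has $\gamma(u)=0$.

The \emph{effective dimension} of $A$, named after the analogous quantity in
ridge regression, is
$$
d=|\lambda|\tr\big(A+2|\lambda|I\big)^{-1}
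 =\sum_{i=1}^n\frac{|\lambda|}{\lambda_i(A)+2|\lambda|}.
$$
Each term lies in $(0,1]$ and one term equals $1$, so $1\le d\le n$.

\begin{lemma}\label{lem:d}
The following bounds hold.
\begin{enumerate}
\item If $J$ has rank $m_0\ge1$ and least positive singular value $s$, and
$\mu\le s^2/((m_0+1)\norm{H})$, then $d\le n-m_0+1$.
\item For every admissible set, $\rho\ge|\lambda|/\min\{n,3d\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $A\succeq H$, it holds that $|\lambda|\le\norm H$. By Weyl's inequality,
the $m_0$ largest eigenvalues of $A$ are at least
$s^2/\mu-\norm H\ge m_0|\lambda|$. Together they contribute less than $1$ to
$d$, which proves part (1).

For part (2), let $\ell=|N|$. Applying \eqref{eq:split} to a unit
eigenvector for $\lambda$ gives $|\lambda|\le\norm S\le\ell\rho\le n\rho$.
Every $u=Zh$ satisfies $u^TAu\le\ell\rho\norm h^2\le\ell\rho\norm u^2$. As
$Z$ has rank $\ell$, at least $\ell$ eigenvalues of $A$ are at most
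$\ell\rho$. Therefore
$d\ge\ell|\lambda|/(\ell\rho+2|\lambda|)\ge|\lambda|/(3\rho)$.
\end{proof}

\subsection{Limits on the attainable curvature}
The next result applies to all pivoting strategies. Its examples cover every
order of magnitude of $d$ between $1$ and $n$.

\begin{theorem}\label{thm:upper}
Let $n=n_1+n_2$ with $2\le n_1\le n_2$. There are matrices $H$ and $J$ such
that, for all $0<\mu\le1/(3n_2)$, the effective dimension satisfies
$n_1/2\le d\le5n_1/4$, and for every admissible set:
\begin{enumerate}
\item every largest-element direction has
$\gamma(u)\le2/(n_1n_2)\le5/(nd)$;
\item every $t$-column direction has $\gamma(u)\le t/n_1\le5t/(4d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\epsilon=2/(n_1n_2)$, so that $\epsilon\le1/n_1\le\frac12$. Take
$H=\diag(-ee^T/n_1,\,-\epsilon I)$, with blocks of order $n_1$ and $n_2$.
Take $J=\pmat{0&J_2}$, where the rows of $J_2$ form an orthonormal basis for
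the vectors orthogonal to $e$. Then $A=\diag(A_1,A_2)$, with
$$
A_1=-\frac{ee^T}{n_1},\qquad
A_2=\frac1\mu\Big(I-\frac{ee^T}{n_2}\Big)-\epsilon I .
$$
It follows that $\lambda=-1$, $\lmin(A_2)=-\epsilon$, and
$$
\frac{n_1}2\le d=\frac{n_1+1}2+\frac1{2-\epsilon}
 +\frac{n_2-1}{1/\mu+2-\epsilon}\le\frac{n_1+3}2\le\frac{5n_1}4 .
$$

An admissible set contains no index of the first block and omits at least
one index of the second. Thus $S=\diag(A_1,S_2)$. If $S_2$ is a scalar, then
\eqref{eq:split} gives $S_2\le e^TA_2e=-2/n_1$. Otherwise, each diagonal of
$S_2$ has the form $z^TA_2z$, where $z$ has one component equal to $1$ and
another equal to $0$. Then $(e^Tz)^2\le(n_2-1)\norm z^2$, and
$$
z^TA_2z\ge\Big(\frac1{\mu n_2}-\epsilon\Big)\norm z^2\ge2 .
$$
In both cases $\rho>1/n_1$. A largest-element direction is therefore
supported on the second block and has $\gamma(u)\le\epsilon$. Part (1)
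follows because $n_2\ge n/2$.

If $u=(u_1,u_2)$ is a $t$-column direction, then $u_1$ has at most $t$
nonzero components. Hence
$u^TAu\ge-(t/n_1)\norm{u_1}^2-\epsilon\norm{u_2}^2\ge-(t/n_1)\norm u^2$,
which proves part (2).
\end{proof}

\section{Pivoting for the largest-element direction}\label{s:exchange}
\subsection{The exchange procedure}
The procedure below seeks a local maximizer of
$$
V(P,\tau)=\tau^{-|P|}\det A_P,\qquad V(\emptyset,\tau)=1,
$$
over the admissible sets. Local maximization of volume is the standard tool
for rank-revealing factorizations (see Hong and Pan \cite{HP92}, Gu and
Eisenstat \cite{GE96}, and Damle et al.\ \cite{DGTY24}). Gu and Miranian
\cite{GM04} apply it to the semidefinite Cholesky factorization, and Schork
and Gondzio \cite{SG20} use a threshold to determine the size of the pivot
block. Here the matrix has a negative eigenvalue, and the threshold $\tau$
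is tied to the Schur complement so that no estimate of $\lambda$ is needed.

Fix $f\ge1$, and start with $P=\emptyset$ and $\tau=+\infty$.
\begin{enumerate}
\item For the current $P$, form $C=A_P^{-1}$, $W$, $S$ and $\rho$. Replace
$\tau$ by $\min\{\tau,\rho/(2f)\}$.
\item If possible, make one of the following \emph{exchanges}, with $i\in P$
and $j\in N$, and return to step 1:
\begin{enumerate}
\item add $j$ to $P$, if $S_{jj}/\tau>f$;
\item remove $i$ from $P$, if $\tau C_{ii}>f$;
\item replace $i$ by $j$, if $W_{ij}^2+C_{ii}S_{jj}>f$.
\end{enumerate}
\item Otherwise, stop and return a largest-element direction for $P$.
\end{enumerate}

In each case the quantity tested is the factor by which $V$ changes. This is
immediate for (a) and (b). For (c), write the Schur complement of
$A_{P\setminus\{i\}}$ in $A_{P\cup\{j\}}$ as
$\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$, with $a>0$.
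Then $C_{ii}=1/a$, $W_{ij}=b/a$ and $S_{jj}=c-b^2/a$, so the quantity tested
is the determinant ratio $c/a$. Any new pivot is positive, so $P$ remains
admissible. An exchange updates $C$, $W$ and $S$ by one or two principal
pivots, at a cost of $O(n^2)$ operations.

\subsection{Curvature and number of exchanges}
\begin{theorem}\label{thm:exchange}
For every $f\ge1$ the procedure terminates, and the direction returned
satisfies
$$
\gamma(u)\ge\frac1{4f^2\,n\min\{n,3d\}} .
$$
If $f>1$, the number of exchanges is at most $n\log_f(2fn)$.
\end{theorem}
\begin{proof}
The threshold is nonincreasing and has finitely many possible values. While
it is fixed, $V$ increases strictly. Hence the procedure terminates. By
Lemma \ref{lem:d}, the final threshold satisfies
\begin{equation}\label{eq:tau}
\tau\ge\frac{|\lambda|}{2f\min\{n,3d\}} .
\end{equation}

At termination, $S_{jj}\le f\tau\le\rho/2$ for all $j\in N$. With
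$\xi_j=\max\{0,-S_{jj}\}$, this gives $\rho-S_{jj}\ge\tau+\xi_j$. The
failure of tests (b) and (c) gives $W_{ij}^2\le f(1+\xi_j/\tau)$. As
$|P|\le n-1$, the column $z_j$ of $Z$ satisfies
\begin{equation}\label{eq:col}
\norm{z_j}^2\le fn\Big(1+\frac{\xi_j}\tau\Big)
 \le\frac{fn}\tau(\rho-S_{jj}).
\end{equation}
If $q=r$, then $S_{qq}=-\rho$, so that $u=z_q$ and
$-u^TAu=\frac12(\rho-S_{qq})$. If $q\ne r$, then
$$
\norm u^2\le\norm{z_q}^2+\norm{z_r}^2,\qquad
-u^TAu=\tfrac12(\rho-S_{qq})+\tfrac12(\rho-S_{rr}).
$$
In either case \eqref{eq:col} implies $-u^TAu\ge\tau\norm u^2/(2fn)$, and
\eqref{eq:tau} gives the bound on $\gamma(u)$.

To count the exchanges, let $s_1\ge\dots\ge s_n$ be the singular values of
$A$, and define
$$
\Gamma(P,\tau)=\sum_{i=1}^n\ln\max\{1,s_i/\tau\}-\ln V(P,\tau).
$$
Initially $\Gamma=0$. It is always nonnegative, because
$\det A_P\le s_1\cdots s_k$ for $k=|P|$. Each exchange reduces $\Gamma$ by
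more than $\ln f$.

Regard each reduction of $\tau$ in step 1 as continuous, with $P$ fixed.
Throughout such a reduction, $\rho\le2f\tau$. The matrix $A-\diag(0,S)$ has
rank $k$, so $s_{k+1}\le\norm S\le n\rho\le2fn\tau$. Apart from finitely
many values of $\tau$, the derivative of $\Gamma$ with respect to
$\ln(1/\tau)$ is therefore
$$
\#\{i: s_i>\tau\}-k\le\#\{i:\tau<s_i\le2fn\tau\}.
$$
A given $s_i$ is counted on the right over an interval of $\ln(1/\tau)$ of
length at most $\ln(2fn)$, and $\tau$ never increases. The total increase in
$\Gamma$ is thus at most $n\ln(2fn)$, and the result follows.
\end{proof}

With $f=1$ the bound is at least $1/(12nd)$, which matches Theorem
\ref{thm:upper} to within a constant factor. With $f=2$, the same order is
obtained from $A$ in $O(n^3\log n)$ operations, independently of $\mu$ and
of the condition of $J$.

\section{Principal submatrices at the loss of definiteness}\label{s:sub}
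The factor $n$ in \eqref{eq:col} comes from bounding the elements of $W$ one
at a time. To avoid it, two index sets $P\subset Q$ of nearly equal size are
constructed whose submatrices have well separated least eigenvalues.

Earlier results treat the two sets separately. Restricted invertibility
gives large submatrices with least eigenvalue bounded below (see Spielman
and Srivastava \cite{SS12} and Ravichandran \cite{Rav16}). Bakshi, Chepurko
and Jayaram \cite{BCJ20} and Nenadov and Verlinde \cite{NV26} obtain
submatrices with a negative eigenvalue by sampling a matrix with bounded
elements. The present application needs both properties at once. It also
needs bounds that do not depend on the norm of the matrix, which is
unbounded as $\mu\to0$.

\subsection{The bordered matrix}
Fix a vector $a$ with positive components. For a nonempty index set $Q$, let
$\Lscr_Q=\{p\in\mathbb R^Q: a_Q^Tp=0\}$. A symmetric matrix $B$ indexed by
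$Q$ is \emph{conditionally definite} if it is positive definite on
$\Lscr_Q$. This property passes to nonempty principal submatrices, and is
preserved when a nonnegative diagonal matrix is added. For such a $B$,
define $G(B)$, $x(B)$ and $\phi(B)$ by
$$
\pmat{B&a_Q\\a_Q^T&0}^{-1}=\pmat{G&x\\x^T&-\phi}.
$$
The vector $x$ minimizes $x^TBx$ subject to $a_Q^Tx=1$, and $\phi$ is the
minimum value. In particular, $B\succ0$ if and only if $\phi(B)>0$. If the
columns of $Y$ are an orthonormal basis for $\Lscr_Q$, then
$G=Y(Y^TBY)^{-1}Y^T\succeq0$, and
\begin{equation}\label{eq:var}
b^TGb=\max_{p\in\Lscr_Q}\big(2b^Tp-p^TBp\big)\quad\text{for all } b.
\end{equation}
If $|Q|=1$ then $G=0$. Otherwise, every diagonal of $G$ is positive, because
no coordinate vector is parallel to $a_Q$.

By the Sherman--Morrison formula, adding $\delta\ge0$ to $B_{ii}$ makes the
changes
\begin{equation}\label{eq:update}
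\phi\ \to\ \phi+\omega x_i^2,\qquad
\tr G\ \to\ \tr G-\omega(G^2)_{ii},
\end{equation}
where $\omega=\delta/(1+\delta G_{ii})$. If $|Q|\ge2$, deleting row and
column $i$ makes the same changes with $\omega=1/G_{ii}$. Thus a deletion
never decreases $\phi$ and never increases $\tr G$.

\subsection{Selecting the submatrix}
Let $M$ be symmetric of order $n$, with $\lmin(M)=-\theta<0$. For
$\sigma>\theta$, define
\begin{equation}\label{eq:eta}
R=(M+\sigma I)^{-1},\qquad a_i=\sqrt{R_{ii}},\qquad
\frac1\eta=\Big(2+\frac{4\sigma}\theta\Big)\tr R .
\end{equation}
The next proof begins with a reduction of support on a simplex, an idea that
goes back to Motzkin and Straus \cite{MS65}. It ends with a deterministic
form of weighted volume sampling. Avron and Boutsidis \cite{AB13} and
Nikolov, Singh and Tantipongpipat \cite{NST18} use volume sampling to control
the trace of an inverse in the definite case.

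\begin{lemma}\label{lem:select}
Suppose that $M$ has a nonnegative eigenvector for the eigenvalue $-\theta$.
Then there is a nonempty set $Q$ such that $M_Q$ is conditionally definite,
$\phi(M_Q)\le0$, and $\tr G(M_Q)\le1/\eta$.
\end{lemma}
\begin{proof}
\emph{Reducing the support.} Let $y\ge0$ be a unit eigenvector for
$-\theta$, and set $v=y/a^Ty$. As $(a^Ty)^2\le\norm a^2=\tr R$,
\begin{equation}\label{eq:v}
v\ge0,\qquad a^Tv=1,\qquad v^TMv\le-\theta/\tr R .
\end{equation}
Let $T$ be the support of $v$, and regard $v$ as a vector in $\mathbb R^T$.
If $M_T$ is not conditionally definite, choose a nonzero $p\in\Lscr_T$ with
$p^TM_Tp\le0$, with its sign such that $p^TM_Tv\le0$. This $p$ has a
negative component, and $v$ is moved along $p$ until a component vanishes.
If $M_T$ is conditionally definite and $x(M_T)$ has a nonpositive component,
$v$ is moved towards $x(M_T)$ until a component vanishes. Both moves
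preserve \eqref{eq:v} and reduce $T$. After fewer than $n$ moves, $M_T$ is
conditionally definite and $x(M_T)>0$. Now set $v=x(M_T)$ and
$c=-\phi(M_T)$. Then $c\ge\theta/\tr R$, and
\begin{equation}\label{eq:floor}
\phi(M_Q)\ge-c\quad\text{for every nonempty } Q\subseteq T .
\end{equation}

\emph{Adding a diagonal.} Let $D$ be diagonal with $D_{ii}=ca_i/(2v_i)$ for
$i\in T$. Then $v^TDv=c/2$, so that
\begin{equation}\label{eq:phiD}
\phi(M_T+D)\le-c/2 .
\end{equation}
Let $G_0=G(M_T+\sigma I)$. As $M_T$ is positive definite on $\Lscr_T$, it
holds that $\sigma G_0\preceq I$. Enlarging $\Lscr_T$ to $\mathbb R^n$ in
\eqref{eq:var} shows that $(G_0)_{ii}\le R_{ii}=a_i^2$.

For any $b\in\mathbb R^T$, the vector $g=G_0b$ lies in $\Lscr_T$ and
satisfies $b^Tp=g^T(M_T+\sigma I)p$ for all $p\in\Lscr_T$. For such $p$,
\begin{align*}
2b^Tp-p^T(M_T+D)p
 &=\big(2g^TM_Tp-p^TM_Tp\big)+\big(2\sigma g^Tp-p^TDp\big)\\
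 &\le g^TM_Tg+\sigma^2g^TD^{-1}g\\
 &\le b^TG_0b+\sigma^2b^TG_0D^{-1}G_0b .
\end{align*}
By \eqref{eq:var}, $G(M_T+D)\preceq G_0+\sigma^2G_0D^{-1}G_0$. Taking traces
and using $\sigma G_0^2\preceq G_0$ gives
\begin{equation}\label{eq:trD}
\tr G(M_T+D)\le\tr R+\sigma\sum_{i\in T}\frac{a_i^2}{D_{ii}}
 =\tr R+\frac{2\sigma}c\le\frac1{2\eta}.
\end{equation}

\emph{Removing the diagonal.} Define $\Psi(B)=\phi(B)/c+\eta\tr G(B)$. By
\eqref{eq:phiD} and \eqref{eq:trD}, $\Psi(M_T+D)\le0$. Starting from
$B=M_T+D$, consider each $i\in T$ in turn, and let
$B_0=B-D_{ii}e_ie_i^T$. This is a principal submatrix of $M_T$ plus a
nonnegative diagonal, so it is conditionally definite.

If $B$ has order one, replace it by $B_0$, which does not increase $\Psi$.
Otherwise, apply \eqref{eq:update} to $B_0$. It shows that $\Psi$ is an
affine function of $\omega\in[0,1/G(B_0)_{ii}]$. The left endpoint
corresponds to $B_0$, an interior point to $B$, and the right endpoint to
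the deletion of index $i$. Replace $B$ by the matrix at an endpoint where
$\Psi$ is least. Again $\Psi$ does not increase.

When all the indices have been considered, $B=M_Q$ for some nonempty
$Q\subseteq T$, and
$$
\phi(M_Q)/c+\eta\tr G(M_Q)\le0 .
$$
The second term is nonnegative, so $\phi(M_Q)\le0$. The first is at least
$-1$ by \eqref{eq:floor}, so $\eta\tr G(M_Q)\le1$.
\end{proof}

\subsection{Deleting two indices}
In the next lemma, the first deletion is the barrier step of restricted
invertibility, applied on a hyperplane (compare Proposition 3.4 of
Ravichandran \cite{Rav16}). The second deletion extends definiteness from
the hyperplane to the whole space.

\begin{lemma}\label{lem:delete}
Let $B$ be conditionally definite of order at least three, with
$\tr G(B)\le1/\eta$. Suppose that every proper principal submatrix of $B$ is
positive definite. Then two indices can be deleted from $B-\eta I$ to leave
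a matrix $B'\succ0$ with $\tr G(B')\le1/\eta$.
\end{lemma}
\begin{proof}
The matrix $G(B)$ has at least two positive eigenvalues, so each is less
than $1/\eta$. Hence $B-\eta I$ is conditionally definite. Let
$G=G(B-\eta I)$ have positive eigenvalues $g_i$. Those of $G(B)$ are
$g_i/(1+\eta g_i)$, and the Cauchy--Schwarz inequality gives
$$
(\tr G)^2\le\sum_i\frac{g_i}{1+\eta g_i}\ \sum_i g_i(1+\eta g_i)
 \le\frac{\tr G}\eta+\tr(G^2).
$$
Choose $q$ with $(G^2)_{qq}/G_{qq}\ge\tr(G^2)/\tr G$, and let $E$ be
$B-\eta I$ with index $q$ deleted. By \eqref{eq:update},
$$
\tr G(E)\le\tr G-\frac{\tr(G^2)}{\tr G}\le\frac1\eta .
$$

Let $x=x(E)$. The matrix $E+\eta I$ is a proper principal submatrix of $B$,
so $\phi(E)=x^TEx>-\eta\norm x^2$. As $E$ has order at least two, there is
an index $r$ with
$$
\frac{x_r^2}{G(E)_{rr}}\ge\frac{\norm x^2}{\tr G(E)}\ge\eta\norm x^2 .
$$
Let $B'$ be $E$ with index $r$ deleted. Then \eqref{eq:update} gives
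$\phi(B')>0$ and $\tr G(B')\le1/\eta$.
\end{proof}

\begin{theorem}\label{thm:jump}
Let $M$ be symmetric with $\lmin(M)=-\theta<0$, let $\sigma>\theta$, and let
$\eta$ be given by \eqref{eq:eta}. There is a set $Q$ such that $M_Q$ is not
positive definite and, for every integer $j\ge1$, some $P\subset Q$
satisfies
$$
|Q\setminus P|\le2j\qquad\text{and}\qquad M_P\succ j\eta I .
$$
\end{theorem}
\begin{proof}
A similarity by a diagonal matrix of signs changes neither $\eta$ nor the
eigenvalues of any principal submatrix. It may therefore be assumed that
Lemma \ref{lem:select} applies. Within the set given by that lemma, choose
$Q$ minimal under inclusion such that $M_Q$ is not positive definite. Then
$M_Q$ is conditionally definite, $\tr G(M_Q)\le1/\eta$, and all its proper
principal submatrices are positive definite.

The matrix $B'$ of Lemma \ref{lem:delete} also has these three properties.
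That lemma can thus be applied repeatedly, starting with $M_Q$, while at
least three indices remain. If $j$ applications are possible, the result is
a matrix $M_P-j\eta I\succ0$ with $|Q\setminus P|=2j$. If not, then
$|Q|\le2j$, and $P$ is taken to be empty.
\end{proof}

\begin{corollary}\label{cor:jump}
If $M$ is symmetric of order $n$ with $\lmin(M)=-\theta<0$, there are sets
$P\subset Q$ with $|Q\setminus P|\le2$ such that $M_Q$ is not positive
definite and $M_P\succeq\frac\theta{4n}I$.
\end{corollary}
\begin{proof}
Take $j=1$ and let $\sigma\to\infty$, so that $\eta\to\theta/(4n)$. As there
are finitely many pairs $(P,Q)$, one pair occurs for arbitrarily large
$\sigma$.
\end{proof}

For $n\ge3$, the constant $1/(4n)$ cannot be replaced by one larger than
$1/(n-2)$. Indeed, let $M=(2+\epsilon)I-ee^T$ with small $\epsilon>0$. Then
$\theta=n-2-\epsilon$, the set $Q$ must have at least three elements, and
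$\lmin(M_P)\le1+\epsilon$. The matrix \eqref{eq:two} with small $\epsilon>0$
shows that no positive constant is possible if only one index is deleted.

\section{Directions of optimal order}\label{s:opt}
\subsection{Two or more columns}
\begin{theorem}\label{thm:main}
Let $t\ge2$ and $j=\lfloor t/2\rfloor$. For all $H$, $J$ and $\mu>0$ with
$\lambda<0$, there are an admissible set $P$ and a $t$-column direction $u$
such that
$$
\gamma(u)\ge\frac j{40d+2j}\ge\frac1{122}\min\Big\{1,\frac td\Big\}
\qquad\text{and}\qquad
A_P\succ\frac{j\,|\lambda|}{20d+j}\,I .
$$
In particular, some two-column direction has $\gamma(u)\ge1/(42d)$.
\end{theorem}
\begin{proof}
Scale $A$ so that $\lambda=-1$, and let $\alpha=j/(20d+j)$. Apply Theorem
\ref{thm:jump} to $M=A+\alpha I$, with $\theta=1-\alpha$ and
$\sigma=2-\alpha$. Then $R=(A+2I)^{-1}$, $\tr R=d$, and
$\sigma/\theta=2+j/(20d)$. It follows that
$$
\frac1\eta=10d+\frac j5\le10d+\frac j2=\frac j{2\alpha}.
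$$
Thus $j\eta\ge2\alpha$, and there are sets $P\subset Q$ with
$|Q\setminus P|\le t$ such that $A_P\succ\alpha I$, while
$y^TAy\le-\alpha\norm y^2$ for some nonzero $y$ supported on $Q$.

The set $P$ is admissible, and $y_N$ has at most $t$ nonzero components. Let
$u=Zy_N$ and $p=y-u$. By \eqref{eq:split},
$$
u^TAu=y^TAy-p^TAp\le-\alpha\big(\norm y^2+\norm p^2\big)
 \le-\frac\alpha2\norm u^2 .
$$
The first inequality shows that $u\neq0$. Hence $u$ is a $t$-column
direction with $\gamma(u)\ge\alpha/2$. The remaining bounds follow from
$j\ge t/3$ and $d\ge1$.
\end{proof}

Theorem \ref{thm:upper} and the bound $\gamma(u)\le1$ show that the order
$\min\{1,t/d\}$ cannot be improved. For $t=2$, the same proof with Corollary
\ref{cor:jump} and $\alpha=1/(8n+1)$ gives $\gamma(u)\ge1/(16n+2)$.

Given $\lambda$ and a corresponding eigenvector, the construction of $P$
takes $O(n)$ steps, each costing $O(n^3)$ operations. Since it starts from
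an eigenvector, it establishes what pivoting can achieve, but is not a
cheaper way to find negative curvature. Whether a local rule like that of
Section \ref{s:exchange} can attain the order $1/d$ is left open, as are the
best absolute constants.

\subsection{The second-order test}
Suppose that a direction passes the test $u^TAu\ge-\epsilon\norm u^2$. For
every $p$ with $Jp=0$, it holds that $p^THp=p^TAp\ge\lambda\norm p^2$. If
$u$ is given by Theorem \ref{thm:exchange} with $f=2$, or by Theorem
\ref{thm:main} with $t=2$, the test therefore certifies, respectively,
$$
p^THp\ge-48\,nd\,\epsilon\norm p^2\qquad\text{or}\qquad
p^THp\ge-42\,d\,\epsilon\norm p^2 .
$$
As $d\le n$, both certificates are uniform in $\mu$, and neither requires a
rank condition on $J$. Once $\mu$ satisfies the condition of Lemma
\ref{lem:d}, the factor in the second is at most $42(n-\rank J+1)$, which
depends only on the number of degrees of freedom. No such bound is possible
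for the largest-element direction. The example of Theorem \ref{thm:upper}
with $n_1=2$ has three degrees of freedom, yet that direction has
$\gamma(u)\le1/(n-2)$ for every choice of pivots.

\begin{thebibliography}{99}

\bibitem{AB13} H.~Avron and C.~Boutsidis.
Faster subset selection for matrices and applications.
\emph{SIAM J. Matrix Anal. Appl.}, 34:1464--1499, 2013.

\bibitem{BCJ20} A.~Bakshi, N.~Chepurko, and R.~Jayaram.
Testing positive semi-definiteness via random submatrices.
arXiv:2005.06441, 2020.

\bibitem{DGTY24} A.~Damle, S.~Glas, A.~Townsend, and A.~Yu.
How to reveal the rank of a matrix?
arXiv:2405.04330, 2024.

\bibitem{For02} A.~Forsgren.
Inertia-controlling factorizations for optimization algorithms.
\emph{Appl. Numer. Math.}, 43:91--107, 2002.

\bibitem{FGM95} A.~Forsgren, P.~E. Gill, and W.~Murray.
Computing modified Newton directions using a partial Cholesky factorization.
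\emph{SIAM J. Sci. Comput.}, 16:139--150, 1995.

\bibitem{GKR12} P.~E. Gill, V.~Kungurtsev, and D.~P. Robinson.
Direction of negative curvature for regularized SQP.
arXiv:1205.2304, 2012.

\bibitem{GE96} M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
\emph{SIAM J. Sci. Comput.}, 17:848--869, 1996.

\bibitem{GM04} M.~Gu and L.~Miranian.
Strong rank revealing Cholesky factorization.
\emph{Electron. Trans. Numer. Anal.}, 17:76--92, 2004.

\bibitem{HP92} Y.~P. Hong and C.-T. Pan.
Rank-revealing QR factorizations and the singular value decomposition.
\emph{Math. Comp.}, 58:213--232, 1992.

\bibitem{MS79} J.~J. Mor\'e and D.~C. Sorensen.
On the use of directions of negative curvature in a modified Newton method.
\emph{Math. Program.}, 16:1--20, 1979.

\bibitem{MS65} T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
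\emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{NV26} R.~Nenadov and L.~Verlinde.
Positive semidefiniteness of random submatrices.
arXiv:2611.25662, 2026.

\bibitem{NST18} A.~Nikolov, M.~Singh, and U.~T. Tantipongpipat.
Proportional volume sampling and approximation algorithms for A-optimal
design. arXiv:1802.08318, 2018.

\bibitem{Rav16} M.~Ravichandran.
Principal submatrices, restricted invertibility and a quantitative
Gauss--Lucas theorem. arXiv:1609.04187, 2016.

\bibitem{SG20} L.~Schork and J.~Gondzio.
Rank revealing Gaussian elimination by the maximum volume concept.
\emph{Linear Algebra Appl.}, 592:1--19, 2020.

\bibitem{SS12} D.~A. Spielman and N.~Srivastava.
An elementary proof of the restricted invertibility theorem.
\emph{Israel J. Math.}, 190:83--91, 2012.

\end{thebibliography}
\end{document}
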